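# Drift Breaks Cycles: An $N\log\log N$ Law for Well-Mixed Contests, and Hierarchy under Small Mutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cebra and Strang showed that similar competitors tend to form hierarchies. This explains the rarity of cycles only if evolution makes competitors similar, and cyclic competition is widely credited with the opposite effect. Can cycles protect the diversity they need? We study a well-mixed population of $N$ competitors in which the winner of each pairwise contest replaces the loser. Without mutation, one type takes over in $O(N\log\log N)$ generations on average. The bound holds for any number of types and any win probabilities, which may follow any prescribed schedule in time. Neutral drift among $N$ types takes $N-1$ generations. We show that a time-varying game attains the order $N\log\log N$; whether a constant game does remains open.

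We then add Brownian mutation of size $\sigma$ per generation, with $\sigma N^{3/2}\log\log N\to0$. Fix any smooth performance function whose local quadratic model stays away from zero and whose win probabilities stay away from 0 and 1. From every initial population, competition is nearly transitive, with high probability, at each time much later than $N\log\log N$. No equilibrium or initial similarity is assumed. The conclusion holds even at interior equilibria, where infinite populations can retain cycles.

## 1 Introduction

### 1.1 Motivation

Competitive cycles need diversity, and are often credited with preserving it. Can they keep themselves alive?

Cebra and Strang [1] proposed a general explanation for the prevalence of hierarchies. Smooth advantage is nearly linear on a small neighborhood of trait space, and linear advantage is a difference in ratings. A population concentrated about a point with nonzero performance gradient is therefore close to transitive.

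That explanation rests on two premises. First, the population must concentrate. Yet cyclic competition is a standard mechanism against concentration: in infinite populations it lets many types coexist indefinitely [3]. Second, the gradient must not vanish where the population concentrates. Yet selection often drives populations toward exactly such points. Each premise is in doubt where cycles are most plausible.

We derive both premises for finite, well-mixed populations in which winners replace losers and mutations are small. The main step is to determine how long any pattern of advantages can resist genetic drift. Over all games, including those that change with time, the answer is of order $N\log\log N$ generations. **Cycles can barely outlast neutral drift.**

### 1.2 Definitions

Consider $N\ge3$ competitors. Each unordered pair meets at rate $2/N$, and the loser becomes a copy of the winner. One unit of time is a *generation*. Type $i$ beats type $j$ with probability $(1+a_{ij})/2$, where $A=(a_{ij})$ is skew-symmetric and $|a_{ij}|\le1$.

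A *game* is a piecewise constant function $t\mapsto A(t)$. It is fixed in advance, so it cannot respond to the population. The *neutral* game has $A=0$.

Let $n_i$ count the competitors of type $i$, and let $p=n/N$. Without mutation, the move "$i$ replaces $j$" takes $n$ to $n'=n+e_i-e_j$ at rate
$$q=q^0(1+a_{ij}),\qquad q^0=n_in_j/N. \tag{1}$$
Let $\mathcal L$ be the generator, $K(n)$ the number of types present, and $\tau_k$ the first time at most $k$ types remain.

In the model with mutation, competitor $i$ has traits $X_i\in\Omega$, where $\Omega$ is $\mathbb R^T$ or $[-1,1]^T$ and $T$ is fixed. Traits $x$ beat traits $y$ with probability $(1+f(x,y))/2$, where $f(x,y)=-f(y,x)$ is the *performance function*. Between contests, traits follow independent Brownian motions with variance $\sigma^2>0$ per coordinate per generation, reflected at any boundary.

We measure intransitivity in two ways. Put $F_{ij}=f(X_i,X_j)$. The relative size of the cyclic component in the Helmholtz–Hodge decomposition [1, 4] is
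$$\mathcal I=\frac{\|F_c\|^2}{\|F\|^2}=\frac{\min_{r\in\mathbb R^N}\sum_{i<j}(F_{ij}-r_i+r_j)^2}{\sum_{i<j}F_{ij}^2},$$
with $\mathcal I=1$ if $F=0$. The second measure, $\mathcal C$, is the fraction of triples of competitors that form a rock-paper-scissors cycle.

The letters $c,C$ denote positive constants that may change between lines. They are absolute without mutation, and may depend on $f$ and $T$ with mutation.

### 1.3 Concentration Mechanisms

In a sequel [2], Cebra and Strang proved that concentration about a point with nonzero gradient gives transitivity in probability. They also analyzed Gaussian solutions of the replicator equation with diffusion for quadratic $f$. At a stable interior equilibrium with interacting traits, they found a positive limiting intransitivity that does not depend on the size of mutations. Champagnat and Hass [5] study finite populations with mutations comparable in size to ours, but start from a concentrated population.

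The collapse of a diverse population is understood mainly through examples. Neutral drift is described by Kingman's coalescent [6], and takes $N-1$ generations on average from $N$ distinct types. Cyclic games with three or four types have been analyzed with martingales, diffusion approximations and averaging, which give a time scale of order $N$ [7, 8, 9].

The closest general theorem we know is due to Czyzowicz et al. [10]. For each fixed matrix of conversion probabilities, with draws allowed, they prove absorption in time polynomial in $N$. Their exponent depends on the matrix. For contests without draws, we obtain the optimal exponent, uniformly in the game and the number of types. Uniformity is essential here, since every competitor in a continuous trait space may be its own type.

### 1.4 Overview

Why can't cycles resist drift? Zero-sum selection preserves volume in logarithmic coordinates [11]. It stirs the distribution of possible populations without compressing it, while drift spreads that distribution toward extinction. Section 2.1 gives an exact form of this principle for finite populations. Section 2.2 turns it into time bounds using Nash's energy method [12] and a convexity argument of Coulhon [13].

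There is one loophole. An extinction discards a coordinate, so it can compress the others. Section 2.3 exploits this to build a game that reaches the upper bound, completing Theorem 1.

Section 2.4 adds small mutations and proves Theorem 2, the emergence of hierarchy for smooth, nondegenerate performance functions. All proofs are in Section 5.

## 2 Results

### 2.1 A Rate of Loss That Ignores the Game

Suppose there are $m$ possible types. Fix $2\le k\le m$ and $\theta>0$. On the states with $K(n)\ge k$, define
$$\pi(n)=\theta^{K(n)}\prod_{i:\,n_i>0}\frac1{n_i},\qquad \langle u,v\rangle=\sum_n\pi(n)u(n)v(n),\qquad \lambda_k=\frac{k(k-1)}N .$$
Extend functions by zero to all other states. Call a move *fatal* if it eliminates a type. Summing over moves $n\to n'$, put
$$\mathcal E(u)=\frac12\sum_{\text{nonfatal}}\pi(n)q^0\,\big(u(n)-u(n')\big)^2+\sum_{\text{fatal}}\pi(n)q^0\,u(n)^2 .$$

**Lemma 1: (Cancellation of Advantage)** *For every $A$ and $u$,*
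$$-\langle u,\mathcal Lu\rangle=\mathcal E(u)-\sum_{\text{fatal}}\pi(n)\,q\,u(n)u(n'),\qquad \mathcal E(u)\ge\lambda_k\|u\|^2. \tag{2}$$

The game enters (2) only through extinctions. If $m=k$, then the sum in (2) vanishes, and every game has the same quadratic form as neutral drift.

### 2.2 Bounding the Time to Exclusion

When many types are present, we track a whole batch of extinctions. Choosing $\theta$ small controls the sum in (2).

**Lemma 2: (Many Types)** *Start with $m\ge k\ge2$ types. For every game,*
$$\limsup_{t\to\infty}\frac1t\log\Pr\{K(n(t))\ge k\}\le-\lambda_k .$$
*If $m\le2k$, then for all $t\geq 0$,*
$$\Pr\{K(n(t))\ge k\}\le(6N/k)^{3k}e^{-\lambda_kt/2}.$$

The prefactor costs a factor of $\log N$ in time, which is too much when few types remain. There we treat one extinction at a time.

**Lemma 3: (The Next Extinction)** *Start with $k\ge2$ types. For every game and all $t>0$,*
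$$\Pr\{\tau_{k-1}>t\}\le\left(\frac{18N}{kt}\right)^k .$$

We switch from Lemma 2 to Lemma 3 when about $\log N$ types remain. Summing $N/k$ over these last types produces $N\log\log N$.

### 2.3 Delaying Exclusion

Is the factor $\log\log N$ an artifact? For time-varying games it is not. We construct a game that preserves $d+1$ types for order $N/d$ generations, then sacrifices one type to rebalance all the others. The idea is modeled on evaporative cooling.

In this subsection $N$ is large, $L=\log N$, and $L^{1/200}\le d\le L^{1/100}$. Label the types $0,\dots,d$, with type 0 present. Put $y_i=\log(n_i/n_0)$ for $1\le i\le d$, so extinct types have $y_i=-\infty$. Let $\ell(x)=e^x/(1+e^x)$.

**Lemma 4: (Gates)** *Consider either a translation $y\mapsto y+b$ with $|b|_\infty\le\sqrt L$, or a map that changes one coordinate by*
$$y_i\mapsto y_i+\gamma\,\ell(y_j+s),\qquad i\ne j,\quad|\gamma|,|s|\le\sqrt L .$$
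*There is a game of duration at most $3L$, not depending on $y$, with the following property. If every finite coordinate has absolute value at most $\sqrt L$, then, with probability at least $1-1/N$, the game causes no extinction and performs the map with error at most $N^{-1/6}$ in each finite coordinate.*

We call these maps *gates*. The next two lemmas combine gates at random. All random choices are made in advance, independently of the population.

**Lemma 5: (Holding)** *There is a random game, lasting at least $cN/d$ generations, that takes any population with $|y|\le3$ to one with $|y|\le\sqrt d$, with probability $1-O(d^{-2})$.*

**Lemma 6: (Resetting)** *There is a random game of finite duration that takes any population with $|y|\le\sqrt d$ to one where type $d$ is extinct and $|(y_1,\dots,y_{d-1})|\le3$, with probability $1-O(d^{-2})$.*

Together, Lemmas 2 to 6 give our first main result.

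**Theorem 1: (Competitive Exclusion)** *Consider the well-mixed process (1) without mutation. For every game and every initial population of $m$ types:*

*(a) For $2\le k\le m$, the probability that at least $k$ types remain decays with asymptotic exponential rate at least $k(k-1)/N$. The neutral game attains this rate.*

*(b) For $1\le k\le N$, $\;\mathbb E\,\tau_k\le16\,(N/k)\log(6N/k)$.*

*(c) The fixation time satisfies both*
$$\mathbb E\,\tau_1\le18N(1+\log m)\qquad\text{and}\qquad\mathbb E\,\tau_1\le N(18\log\log N+61).$$

*Conversely:*

*(d) For all large $N$, some time-varying game and initial population satisfy $\Pr\{\tau_1\ge cN\log\log N\}\ge1/2$.*

*Hence the supremum of the expected fixation time, over time-varying games and initial populations, is of order $N\log\log N$.*

Theorem 1 needs no smoothness. It covers tournaments with deterministic winners, and tournaments in which every competitor is a different type.

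### 2.4 Trait Concentration and Hierarchy

Now allow mutation. Let $g(z)=\nabla_xf(x,y)|_{x=y=z}$. We assume:

* **(S)** $f$ is $C^3$, its derivatives through order three are bounded, and $\sup|f|<1$.
* **(N)** $\inf_{z\in\Omega}\big(|g(z)|+\|Dg(z)\|\big)>0$.

In the notation of [1], $Dg=H_{xx}+H_{xy}$ is the sum of a symmetric and a skew-symmetric Hessian block. So (N) says that the local quadratic model stays away from zero. It allows the gradient to vanish. On the cube, it fails only if $T+T^2$ equations hold at a single point.

Call the initial competitors *founders*. The *frozen process* has the same mutations as the true process, but decides each contest using the initial traits of the two contestants' founders. Its founder counts follow (1) for a constant game.

**Lemma 7: (Frozen Outcomes)** *Under (S), the total variation distance between the true and frozen processes on $[0,t]$ is at most $C\sigma t\sqrt N$, for every initial population.*

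Theorem 1 now supplies concentration. It remains to handle the zeros of $g$. Here drift helps again: the population wanders over distances much greater than its own width.

**Lemma 8: (Avoiding Flat Points)** *Assume (S) and (N). Let $Z$ be standard Brownian motion in $\Omega$, reflected at any boundary, started at $x$ and run for time $R^2$. As $R\to0$ and $\delta\to0$,*
$$\Pr\{|g(Z)|\ge\delta R\text{ and }\operatorname{dist}(Z,\partial\Omega)\ge\delta R\}\to1$$
*uniformly in $x$.*

**Theorem 2: (Evolution of Hierarchy)** *Fix $f$ satisfying (S) and (N). Let $N\to\infty$, with mutation sizes $\sigma=\sigma_N>0$ and observation times $t_N$ satisfying*
$$\sigma N^{3/2}\log\log N\to0,\qquad\frac{t_N}{N\log\log N}\to\infty .$$
*Then, at time $t_N$ and uniformly over initial populations:*

1. *the root mean square distance between competitors, divided by $\sigma\sqrt N$, is bounded in probability;*
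2. *$\mathcal I\to0$ and $\mathcal C\to0$ in probability.*

There is no upper limit on $t_N$, so the conclusions also hold for stationary populations.

## 3 Examples

**A game with no best competitor.** Let $f(x,y)=\frac12\sin(x-y)$ on $\mathbb R$. Every trait is beaten by another, and a population spread uniformly over a period is perfectly cyclic. Since $g=1/2$, Theorem 2 applies.

This example also shows that the waiting time is nearly optimal. Start with three equal groups spaced $2\pi/3$ apart. In the frozen process, (1) gives $\mathcal L(p_1p_2p_3)=-(6/N)p_1p_2p_3$, an identity of the kind used by Itoh [7]. Since $p_1p_2p_3$ starts at its maximum, the frequencies are still near $1/3$ at any time $t=o(N)$. By Lemma 7, for mutation sizes as in Theorem 2, the true process then has $\mathcal C\ge2/9-o(1)$ with high probability.

**An interior equilibrium.** On the square, let
$$f(x,y)=\tfrac15\left(|y|^2-|x|^2+x_1y_2-x_2y_1\right).$$
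The origin beats every other trait, and $g(0)=0$. For this function on the plane, the infinite Gaussian populations of [2] retain a fixed positive intransitivity however small the mutations. In contrast, $Dg\neq0$, so Theorem 2 gives $\mathcal I\to0$. An infinite population centers itself on the equilibrium and cycles around it. A finite population with sufficiently small mutations typically sits to one side.

## 4 Discussion

For well-mixed contests with small mutations, the similarity assumed in [1] follows from the dynamics. Cycles may govern a long transient, but they extend the neutral time scale by at most a factor of order $\log\log N$. Smooth, nondegenerate performance then orders the survivors.

Theorem 1 also constrains explanations of biodiversity. Coexistence for much longer than $N\log\log N$ generations requires something beyond well-mixed replacement contests, even if the environment changes the contest rules over time. Spatial structure is one option: rock-paper-scissors can persist exponentially long on a star graph [10].

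Three questions remain. For constant games, we do not know whether the factor $\log\log N$ is needed. We do not know the largest mutation size for which Theorem 2 holds. Finally, our proofs use pairwise replacement, so they do not cover the truncation selection simulated in [1].

## 5 Appendices

### 5.1 Upper Bounds

**Proof of Lemma 1:** Skew-symmetry gives $\sum_{i\ne j}n_in_ja_{ij}=0$. The total rate out of each state is therefore the neutral rate, so
$$-\langle u,\mathcal Lu\rangle=\sum_{\text{moves}}\pi(n)q^0u(n)^2-\sum_{\text{moves}}\pi(n)\,q\,u(n)u(n').$$
The reverse of a nonfatal move "$i$ replaces $j$" is the nonfatal move "$j$ replaces $i$". Moreover,
$$\pi(n)n_in_j=\pi(n')n_i'n_j', \tag{3}$$
since both sides equal $\theta^{K(n)}$ times the product of $1/n_l$ over the other types present. The two moves carry the factors $1+a_{ij}$ and $1-a_{ij}$. Thus $A$ cancels from the nonfatal terms, which proves the identity in (2).

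Let $h(n)=\prod_{n_i>0}n_i$. On each nonfatal move, use
$$2u(n)u(n')\le u(n)^2\frac{h(n')}{h(n)}+u(n')^2\frac{h(n)}{h(n')} .$$
By (3),
$$\mathcal E(u)\ge\sum_n\pi(n)u(n)^2\sum_{\substack{i\ne j\\ n_i,n_j>0}}\frac{n_in_j-(n_i+1)(n_j-1)}N .$$
Fatal moves are correctly included because they have $n_j-1=0$. The numerator is $n_i-n_j+1$, so the inner sum is $\lambda_{K(n)}\ge\lambda_k$. ∎

**Proof of Lemma 2:** Fix $0<\delta<1/2$. A fatal move into $n'$ is specified by an absent type $j$ and a type $i$ with $n_i'\ge2$. For that move, $\pi(n)q^0=\theta\pi(n')n_i'/N$. These weights sum to at most $\theta m\,\pi(n')$. Since $q\le2q^0$,
$$\Big|\sum_{\text{fatal}}\pi(n)q\,u(n)u(n')\Big|\le\sum_{\text{fatal}}\pi(n)q^0\Big(\delta u(n)^2+\frac{u(n')^2}\delta\Big)\le\delta\mathcal E(u)+\frac{\theta m}\delta\|u\|^2 .$$
Choose $\theta m=\delta^2\lambda_k$. Lemma 1 gives $-\langle u,\mathcal Lu\rangle\ge(1-2\delta)\lambda_k\|u\|^2$ at every time.

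For $0\le s\le t$, let $u_s(n)=\Pr\{K(n(t))\ge k\mid n(t-s)=n\}$. The backward equation is $\partial_su_s=\mathcal L_{t-s}u_s$, with $u_0=1$. Hence
$$\Pr\{K(n(t))\ge k\}\le\frac{\|u_t\|}{\sqrt{\pi(n(0))}}\le\frac{\|1\|}{\sqrt{\pi(n(0))}}\,e^{-(1-2\delta)\lambda_kt}. \tag{4}$$
Letting $t\to\infty$ and then $\delta\to0$ proves the first claim.

Now let $m\le2k$ and $\delta=1/4$. The arithmetic–geometric mean inequality gives
$$\pi(n(0))\ge\Big(\frac{\theta m}N\Big)^m=\Big(\frac{k(k-1)}{16N^2}\Big)^m\ge\Big(\frac k{6N}\Big)^{4k}.$$
With $z=1-k/(2N)$, and since $\theta m\le k$,
$$\|1\|^2\le z^{-N}\Big(1+\theta\sum_{r\ge1}\frac{z^r}r\Big)^m\le z^{-N}(1-z)^{-\theta m}\le e^k\Big(\frac{2N}k\Big)^k\le\Big(\frac{6N}k\Big)^k.$$
Substitution in (4) proves the second claim. ∎

**Proof of Lemma 3:** Take $m=k$ and $\theta=1$, and kill the process at its first extinction. Then $-\langle u,\mathcal Lu\rangle=\mathcal E(u)$ for every game. Let $Q_s$ be the killed neutral semigroup. By (3), it is self-adjoint, with quadratic form $\mathcal E$.

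*Neutral estimates.* We use the following facts about the neutral genealogy [6]. The number $D_s$ of initial competitors with descendants at time $s$ is distributed as a death process that starts at $N$ and jumps from $d$ to $d-1$ at rate $\lambda_d$. Given $D_s=d$, these ancestors form a uniform $d$-subset. Their family sizes are uniform among the compositions of $N$ into $d$ positive parts.

Let $l_i$ count the ancestors of type $i$, and put $B(s)=\mathbb E\binom{D_s}k$. Given $l$, with all $l_i\ge1$ and sum $d$, the probability of the state $n'$ is $\prod_i\binom{n_i'-1}{l_i-1}\big/\binom{N-1}{d-1}$. Dividing by $\pi(n')$ gives
$$\frac Nd\,\Big(\prod_il_i\Big)\frac{\prod_i\binom{n_i'}{l_i}}{\binom Nd}\le\frac Nk\binom dk .$$
Also, the probability that all types survive from $n$ is at most
$$\mathbb E\prod_il_i=B(s)\prod_in_i\Big/\binom Nk .$$
There are $\binom{N-1}{k-1}$ states. Therefore
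$$\frac{Q_s(n,n')}{\pi(n')}\le\frac NkB(s),\qquad\langle1,Q_s1\rangle\le\frac kNB(s). \tag{5}$$

For $d\ge k$ we have $d-1\ge d/2\ge\frac k{2e}\binom dk^{1/k}$. By Jensen's inequality,
$$B'(s)=-\frac kN\,\mathbb E\Big[(D_s-1)\binom{D_s}k\Big]\le-\frac{k^2}{2eN}B(s)^{1+1/k}.$$
Integration gives $B(s)\le(2eN/(ks))^k$.

*Transfer to any game.* Suppose that nonzero functions $v_s$, $0\le s\le t$, satisfy
$$\frac d{ds}\|v_s\|^2=-2\mathcal E(v_s),\qquad\langle v_s,Q_sv_s\rangle\le\beta B(s).$$
Put $\psi(s)=\log\|v_s\|^2$. Jensen's inequality for the spectral measure of $v_s$ gives
$$\langle v_s,Q_sv_s\rangle\ge\|v_s\|^2e^{-s\mathcal E(v_s)/\|v_s\|^2}=e^{\psi+s\psi'/2}.$$
So $(s^2\psi)'\le2s\log(\beta B(s))$. Since $\int_0^t2s\log(t/s)\,ds=t^2/2$, we obtain
$$\|v_t\|^2\le\beta\Big(\frac{2e^{3/2}N}{kt}\Big)^k. \tag{6}$$

For the given game, define
$$h_s(n)=\frac{\Pr\{n(s)=n\}}{\pi(n)},\qquad u_s(n)=\Pr\{\tau_{k-1}>2t\mid n(2t-s)=n\}.$$
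Both satisfy the required energy identity, by the forward and backward equations. Since $\sum_n\pi(n)h_s(n)\le1$, the first bound in (5) allows $\beta=N/k$ for $h$. Since $0\le u_s\le1$, the second allows $\beta=k/N$ for $u$. By (6),
$$\Pr\{\tau_{k-1}>2t\}=\langle h_t,u_t\rangle\le\Big(\frac{2e^{3/2}N}{kt}\Big)^k.$$
Finally, $4e^{3/2}<18$. ∎

**Proof of Theorem 1(a)–(c):** Lemma 2 gives the bound in (a). The neutral generator multiplies $n_1\cdots n_k$ by $-\lambda_k$. So those $k$ types all survive with probability at least $N^{-k}e^{-\lambda_kt}$, which gives equality.

Integrate the minimum of 1 and the second bound in Lemma 2. From between $k'$ and $2k'$ types, the expected time to fall below $k'$ types is at most
$$\frac2{\lambda_{k'}}\Big(3k'\log\frac{6N}{k'}+1\Big)\le\frac{8N}{k'-1}\log\frac{6N}{k'}.$$
A time shift of a game is a game, so the strong Markov property lets us add these bounds. Summing over $k'=2^rk+1\le N$, $r\ge0$, proves (b).

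By Lemma 3, the expected time spent with exactly $k$ types is at most $18N/(k-1)$. Summation gives the first bound in (c). For the second, take $k=\lceil\log N\rceil$. Part (b) gives $\mathbb E\tau_k\le43N$. The remaining time has mean at most $18N(1+\log\log N)$. ∎

### 5.2 The Lower Bound

We first record an error estimate. By (1), the count $n_i$ rises and falls at rates $n_i(1-p_i\pm(Ap)_i)$. Write
$$\log n_i(t)=\log n_i(0)+2\int_0^t(Ap)_i\,ds+\mathrm{err}_i(t). \tag{7}$$
Stop this process when $n_i$ falls below a level $\nu\ge2$. The error is then a drift of size at most $Ct/\nu$, plus a martingale with jumps at most $C/\nu$ and predictable quadratic variation at most $Ct/\nu$.

A martingale started at zero, with jumps at most $b$ and predictable quadratic variation at most $V$, reaches absolute value $x$ with probability at most $2\exp(-x^2/(2V+2bx))$ [14]. Hence, for $t\ge1$ and $0<\varepsilon\le1$, the stopped error satisfies
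$$\Pr\Big\{\sup_{s\le t}|\mathrm{err}_i(s)|>\varepsilon\Big\}\le2e^{-c\varepsilon^2\nu/t}. \tag{8}$$
In each use below, (7) keeps the count well above $\nu$ while the errors are small. So on that event the stopping never occurs.

**Proof of Lemma 4:** Let $b_0=0$ and $|b|_\infty\le L$. Play
$$a_{ij}=(b_i-b_j)/(2L) \tag{9}$$
for time $L$. By (7), $y$ moves linearly by $b$, apart from the errors. This gives translations.

For the second map, use three steps.

1. Translate $y_j$ by $s$ and every other coordinate by $-L/4$.
2. For time $|\gamma|/2$, play $a_{ij}=-a_{ji}=\operatorname{sign}\gamma$, with all other entries zero.
3. Reverse the translation in step 1.

Apply (8) with $\nu=N^{2/3}$ and $\varepsilon=N^{-1/5}$. Outside an event of probability at most $1/N$, all errors in (7) are $O(\varepsilon)$, and all nonzero counts stay above $N^{3/4-o(1)}$.

During step 2, the types other than $0$ and $j$ have total frequency at most $N^{-1/5}$. The coordinate $y_j$ has drift of size $2p_i$, so it changes by $O(\sqrt L\,N^{-1/5})$. In terms of the original value of $y_j$,
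$$p_j=\ell(y_j+s)+O(\sqrt L\,N^{-1/5}).$$
The coordinate $y_i$ has drift $2p_j\operatorname{sign}\gamma$, and the remaining coordinates have none. The total error is $O(LN^{-1/5})\le N^{-1/6}$. If type $i$ or type $j$ is extinct, then step 2 is neutral, as required. ∎

**Composite gates.** Put $\varphi(x)=2\log\cosh(x/2)$ and $S=2L^{1/10}$. For $|x|\le L^{1/10}$, direct integration gives, up to errors $O(e^{-S/2})$,
$$x=\int_{-S}^S\ell(x+s)\,ds-S,\qquad\varphi(x)=\int_0^S\big[\ell(x-s)-\ell(x+s)\big]ds+S-\log4 .$$
Replace the integrals by Riemann sums with $\lceil L^{12}\rceil$ terms. Then, for $|\gamma|\le L^{1/4}$, a sequence of $O(L^{12})$ gates adds either $\gamma y_j$ or $\gamma\varphi(y_j)$ to $y_i$, with error at most $L^{-10}$.

This holds if $|y_j|\le L^{1/10}$ and all finite coordinates are at most $\sqrt L/2$ in absolute value. The partial sums are $O(L^{7/20})$, so Lemma 4 applies throughout. The other coordinates change by at most $N^{-1/6+o(1)}$. Our whole construction uses $N^{o(1)}$ gates, so their combined failure probability is at most $N^{-1+o(1)}$.

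**Proof of Lemma 5:** Every rotation of $\mathbb R^d$ is a product of at most $d^2$ coordinate-plane rotations with angles in $[-\pi/2,\pi/2]$. A plane rotation through $\alpha$ is a product of three shears, with coefficients $-\tan(\alpha/2)$, $\sin\alpha$ and $-\tan(\alpha/2)$. So composite gates perform any rotation on $\{|y|\le\sqrt d\}$ with error at most $L^{-9}$.

A *round* consists of an independent uniform rotation, followed by neutral play for time $N/d^4$. We bound the growth of $e^{|y|^2}$ in one round.

Put $w_i=1+y_i^2$ for $i\ge1$, and $w_0=d+(\sum_{i\ge1}y_i)^2$. The derivatives of $|y|^2$ with respect to $\log n_i$ are $v_i=2y_i$ for $i\ge1$, and $v_0=-2\sum_{i\ge1}y_i$. When $|y|\le2\sqrt d$, Taylor expansion shows that "$i$ replaces $j$" multiplies $e^{|y|^2}$ by at most
$$1+\frac{v_i}{n_i}-\frac{v_j}{n_j}+C\Big(\frac{w_i}{n_i^2}+\frac{w_j}{n_j^2}\Big).$$
The linear terms cancel under neutral play. Therefore, with $y_0=0$,
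$$\mathcal Le^{|y|^2}\le C\,\Gamma(y)e^{|y|^2},\qquad\Gamma(y)=\sum_{i=0}^d\frac{w_i}{n_i}=\frac1N\Big(\sum_{i=0}^de^{y_i}\Big)\Big(\sum_{i=0}^dw_ie^{-y_i}\Big). \tag{10}$$

Suppose a round starts with $|y|\le\sqrt d$, and let $z$ be the exact rotated vector. It is uniform on a sphere of radius at most $\sqrt d$. So $\mathbb Ee^{s\,\omega\cdot z}\le e^{s^2/2}$ for every unit vector $\omega$ and real $s$. Each sum in parentheses in (10) therefore has root mean square $O(d)$, and $\mathbb E\Gamma(z)\le Cd^2/N$.

Declare the round a failure if any of the following occurs:

* a gate fails;
* $|z|_\infty>(\log d)/10$;
* some $\log n_i$ moves by more than $1/d$ during neutral play.

The second event has probability $O(d^{-10})$, by the exponential moment bound. In the absence of the first two, so does the third, by (8) with $\nu=Nd^{-4/3}$ and $\varepsilon=1/d$.

Until failure, $\Gamma(y)\le C\Gamma(z)$ throughout neutral play, and $\Gamma(z)N/d^4\le1$. The rotation error multiplies $e^{|y|^2}$ by at most $1+d^{-2}$. Assign the value zero after a failure. By (10), a round then multiplies the conditional expectation of $e^{|y|^2}$ by at most
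$$(1+d^{-2})\big(1+CNd^{-4}\,\mathbb E\Gamma(z)\big)\le e^{C_1/d^2},$$
for an absolute constant $C_1$.

Run $\lfloor d^3/(2C_1)\rfloor$ rounds. By optional stopping, the probability that a round ends with $|y|^2>d$ before any failure is at most $e^{9+d/2-d}$. Failures contribute $O(d^{-7})$. The rounds last at least $cN/d$ generations. ∎

**Proof of Lemma 6:** Write $y=(y',y_d)$, and let $x$ be the initial value of $y'$. Put
$$\Phi(y')=\sum_{i<d}\varphi(y_i),\qquad G=L^{1/4},\qquad W=L^{1/10},\qquad J=\lceil e^{d^2}\rceil .$$
The function $\Phi$ is convex and vanishes at zero. We have $\varphi(s)\le s^2/4$ everywhere, and $\varphi(s)\ge s^2/5$ when $\varphi(s)\le1$. So the set $D=\{\Phi<1\}$ contains $[-d^{-1/2},d^{-1/2}]^{d-1}$ and lies in the ball of radius $\sqrt5$.

Let $U_0=0$, and let $U_1,\dots,U_J$ be independent and uniform on $[-2\sqrt d,2\sqrt d]^{d-1}$. Trial $r$ has four steps.

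1. Use gates to add $(U_r-U_{r-1})\,\ell(y_d+\sqrt L)$ to $y'$.
2. Use composite gates to add $G(\Phi(y')-1)$ to $y_d$.
3. Use (9) to lower $y_d$ by $L-W$, then to raise it by $L-W$.
4. Repeat the gates of step 2 in reverse order, with opposite signs.

Step 1 moves $y'$ only while type $d$ is alive. We will show that step 3 kills type $d$ when $y'$ first enters $D$. Let $r_*$ be the first $r\geq 1$ with $x+U_r\in D$.

*The first entry.* The set $D-x$ lies inside the sampling cube, and occupies at least a fraction $(2d)^{-d}$ of it. So $r_*\le J$ with probability $1-O(d^{-2})$. On that event, $x+U_{r_*}$ is uniform on $D$. Put $\eta=2W/G$. Convexity gives $(1-\eta)D\subset\{\Phi<1-\eta\}$. Hence
$$G\big(\Phi(x+U_{r_*})-1\big)\le-2W, \tag{11}$$
except with further probability at most $d\eta=O(d^{-2})$.

*Trials before $r_*$.* We claim inductively that each such trial ends with $y'=x+U_r+O(e^{-\sqrt L/3})$ and $|y_d|\le\sqrt d+1$. Since $G\,d^{3/2}=o(\sqrt L)$, all gates then operate within their stated ranges.

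In step 1, the logistic factor is $1-O(e^{-\sqrt L/2})$. Since $\Phi(x+U_r)\ge1$, step 2 leaves $y_d\ge-2\sqrt d$. The error-free path in step 3 therefore keeps $n_d\ge e^{W-O(\sqrt d)}$.

Apply (8) to type $d$ with $\nu=e^{W/2}$ and $\varepsilon=e^{-W/8}$, and to the other types as in Lemma 4. Step 3 then returns $y_d$ to within $O(e^{-W/8})$, and changes $y'$ by at most $N^{-1/6}$ per coordinate. Steps 2 and 4 use the same Riemann sums, so they cancel up to $N^{-1/6+o(1)}$.

Since $d^2\le L^{1/50}=o(W)$, summing these errors over $J$ trials preserves the claim. The failure probabilities sum to $O(d^{-2})$.

*Trial $r_*$.* By (11), step 3 begins with $p_d\le e^{y_d}\le e^{-2W+2\sqrt d}$. During the descent, $n_d$ has mean per capita growth rate $-(1-W/L)(1-p_d)$. In particular, $p_d$ is a supermartingale. It stays below $1/L$ except with probability at most $Le^{-2W+2\sqrt d}$.

The expected count at the end of the descent, restricted to the event that $p_d$ stays below $1/L$, is at most
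$$Ne^{-2W+2\sqrt d}\,e^{-(L-W)(1-1/L)}\le e^{-W+2\sqrt d+1}.$$
So type $d$ dies with probability $1-O(d^{-2})$. The other counts remain large, so (7) and (8) still control $y'$.

*Later trials.* Once $y_d=-\infty$, every remaining operation acts as the identity on $y'$, up to a total error $N^{-1/6+o(1)}$. The final state has $|y'|\le\sqrt5+o(1)\le3$. ∎

**Proof of Theorem 1(d):** Start with $d=\lfloor L^{1/100}\rfloor$ and counts as equal as possible. Alternate Lemmas 5 and 6, lowering $d$ by one each time, until $d<L^{1/200}$. The total failure probability is $\sum_dO(d^{-2})=o(1)$. On success, several types survive for at least
$$cN\sum_{L^{1/200}\le d\le L^{1/100}}\frac1d\ge c'N\log\log N$$
generations. The game was sampled in advance. So some deterministic realization succeeds with probability at least $1/2$. ∎

### 5.3 Hierarchy

Reflected Brownian motion on the cube is the image of free Brownian motion under coordinatewise folding. Call the folding map $\operatorname{fold}$, and take it to be the identity on $\mathbb R^T$. It is 1-Lipschitz and fixes $\Omega$.

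**Proof of Lemma 7:** Meeting times, meeting pairs and driving Brownian motions have the same law in both processes. Only the rules for choosing winners differ.

In the frozen process, the contest history is independent of the Brownian motions. Given that history, each competitor's mean squared distance from its founder, at any time up to $t$, is at most $T\sigma^2t$.

Let $a$ and $a'$ be the frozen and true advantages in a contest. The relative entropy of the frozen outcome with respect to the true outcome is at most $(a-a')^2/(1-a'^2)$. By (S), its mean in the frozen process, given the meeting times, is at most $C\sigma^2t$.

There are $(N-1)t$ contests on average. The chain rule therefore bounds the total relative entropy by $CN\sigma^2t^2$. Pinsker's inequality completes the proof. ∎

**Proof of Lemma 8:** For $R\le1$, the coordinates of $Z$ are independent, with densities at most $C/R$. So the boundary condition fails with probability at most $C\delta$. For fixed $M\geq 1$, we also have $\Pr\{|Z-x|>MR\}\le T/M^2$.

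Let $c_0$ be the infimum in (N). If $|g(x)|\ge c_0/2$, then $|g|\ge c_0/4$ within distance $MR$ of $x$, once $R$ is small.

Otherwise, some unit vector $\omega$ has $|Dg(x)^{\mathsf T}\omega|\ge c_0/2$. Expand $\omega\cdot g$ about $x$. The points within distance $MR$ of $x$ that have $|g|<\delta R$ lie in a slab of width $C(\delta R+M^2R^2)$. They carry probability at most $CM^{T-1}(\delta+M^2R)$. Let $R,\delta\to0$, and then $M\to\infty$. ∎

**Proof of Theorem 2:** Put
$$t_1=MN\log\log N,\qquad t_2=M^{1/4}N,\qquad R=\sigma\sqrt{t_1},\qquad\delta=M^{-1/20}.$$
Choose $M\to\infty$ slowly enough that $2t_1\le t_N$ and $\sigma t_1\sqrt N\to0$. Then $R\to0$.

By the Markov property at time $t_N-t_1-t_2$, it suffices to work at time $t_1+t_2$, uniformly over deterministic initial populations. By Lemma 7, we may use the frozen process.

*Common ancestry.* Treat each founder as a separate type. By Theorem 1(c), one founder remains at time $t_1$, except with probability $O(1/M)$. All later contests are then fair, since $f(x,x)=0$. Except with further probability $N/t_2$, the final population has a common ancestor at time $t_1$. Call the intersection of these two events $E$. Then $\Pr(E)\to1$.

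Condition on a contest history in $E$, and let $Z$ be the traits of that ancestor at time $t_1$. The history is independent of the mutations, so Lemma 8 applies to $Z$. Given the history and $Z$, the final traits can be represented as $X_i=\operatorname{fold}(Z+\zeta_i)$, where the $\zeta_i$ are jointly Gaussian and
$$\zeta_i\sim\mathcal N(0,\sigma^2t_2I),\qquad\zeta_i-\zeta_j\sim\mathcal N(0,2\sigma^2t_{ij}I).$$
Here $t_{ij}$ is the time back to the common ancestor of $i\neq j$. Neutral pairs coalesce at rate $2/N$. So
$$\mathbb E[t_{ij};E]\le N/2,\qquad\Pr(\{t_{ij}\le\delta N\}\cap E)\le2\delta .$$
It follows that $\mathbb E[|X_i-X_j|^2;E]\le T\sigma^2N$, which proves the first claim.

*The transitive part.* On $E$, define the ratings $r_i=g(Z)\cdot X_i$. Put $b=\delta^2R\,\sigma\sqrt N$. For a uniformly chosen pair $i\ne j$, the following all hold with probability tending to one:

* $|g(Z)|\ge\delta R$, by Lemma 8.
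* $X_i-X_j=\zeta_i-\zeta_j$, by Lemma 8 and because $\sigma\sqrt{t_2}=o(\delta R)$.
* The component of $\zeta_i-\zeta_j$ along $g(Z)$ has size at least $\delta\sigma\sqrt N$. Given $t_{ij}>\delta N$, this fails with probability $O(\sqrt\delta)$.

Therefore
$$\Pr\big(\{|r_i-r_j|\ge b\}\cap E\big)\to1. \tag{12}$$

*The remainder.* Put $e_{ij}=F_{ij}-r_i+r_j$. Taylor expansion at $(Z,Z)$ gives $|e_{ij}|\le C(|\zeta_i|^2+|\zeta_j|^2)$. Since $\sigma^2t_2/b\le M^{-3/20}$ for large $N$,
$$\mathbb E[e_{ij}^2;E]\le C\sigma^4t_2^2=o(b^2). \tag{13}$$

By (12), with probability tending to one, at least half of all pairs have $|r_i-r_j|\ge b$. By (13), $\|e\|/(bN)\to0$ in probability. Thus $\|F\|\ge cbN$ with probability tending to one, while $\|F_c\|\le\|e\|$. Hence $\mathcal I\to0$ in probability.

Finally, suppose $i,j,l$ form a cycle. Then $F_{ij}$, $F_{jl}$ and $F_{li}$ share a sign, and their sum is $e_{ij}+e_{jl}+e_{li}$. Consequently,
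$$|r_i-r_j|\le2\big(|e_{ij}|+|e_{jl}|+|e_{li}|\big).$$
By (12) and (13), this has probability $o(1)$ for a uniformly chosen triple. Hence $\mathbb E\,\mathcal C\to0$. ∎
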